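\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Xsp}{\mathbb{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf\textit{(#1).}}}

\title{\LARGE\bf Optimal Couplings for Least-Squares KL Moving-Horizon
Estimation: Privacy Guarantees and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The KL moving-horizon estimator (KL-MHE) of Krishnan and Mart\'inez
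prescribes the distribution of each released estimate, but not the
dependence between estimates. We determine how much privacy can be gained by
choosing this dependence while keeping every distribution exactly. The
setting is pure differential privacy, Euclidean adjacency on $\real^n$, and
exponential mechanisms whose scores are affine in the data. Any $T$ such
mechanisms with privacy levels $\epsilon_k$ have an online coupling of level
at most $(\frac12\sum_k\epsilon_k^2)^{1/2}+\sqrt2\max_k\epsilon_k$, and the
first term is a worst-case lower bound when $n$ is unrestricted. For given
$n$ and a common level $\epsilon\le1$, the worst-case level of the best
coupling is $\epsilon\min\{\sqrt T,\sqrt{n\log(2+T/n)},n\}$ up to absolute
constants. For the KL-MHE with least-squares cost, smooth invertible dynamics
and a constant regularization weight of memory $m$, the known privacy bound
of order $Tm$ improves to $\sqrt{Tm}$. On a fixed, fully observed system with
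unrestricted measurement values, no coupling improves on the new bound by more
than a constant factor as long as that bound is $O(T)$, whereas independent
releases cost $m\sqrt T$.
\end{abstract}

\section{Introduction}

A state estimator that publishes an estimate at every time instant consults
each measurement many times. When the measurements are personal data, what
has to be protected is therefore the whole published sequence. The accuracy
at a given instant is determined by the distribution of one estimate, while
the privacy of the sequence is determined by the joint distribution of all of
them. The dependence between the estimates can thus be designed at no cost in
per-instant accuracy. This paper determines what that freedom is worth.

The question comes from the probabilistic formulation of moving-horizon
estimation by Krishnan and Mart\'inez~\cite{KM}. Their entropy-regularized
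KL-MHE produces distributions $\mu_1,\dots,\mu_T$ from regularization weights
$s_1,\dots,s_T$. They observe that privacy over the horizon depends on how
these distributions are coupled, and they treat the independent coupling. The
resulting bound~\cite[Theorem~8]{KM} is proportional to
$\sum_{k\le T}\sum_{l\le k}s_l\cdots s_k$. Adjacency is measured by the
Euclidean distance between measurement sequences, as is common in private
filtering~\cite{LP}.

For independent releases, pure privacy levels add in the worst case.
Square-root composition laws are available for approximate
privacy~\cite{DRV}, with sharp forms~\cite{DDR} for exponential
mechanisms~\cite{MT}. Several works obtain square-root behavior under pure
privacy by altering the output distribution. Bun, Nelson and
Stemmer~\cite{BNS} do so for an approximation of repeated randomized response
in the local model. Lin, Wang, Ma and Wang~\cite{LWMW} perturb the output of an
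approximately private mechanism, at a cost that depends on the size of the
output space. Closest to our upper bound is the work of Zou~\cite{Zou} on query
release, where a single Laplace smoothing of the input histogram, combined
with a one-dimensional curvature bound, gives pure privacy of order $\sqrt T$
for $T$ selections. Our Lemma~\ref{lem:smooth} carries that idea over to
Euclidean adjacency. Smoothing alone changes the marginals, however, so it
does not produce a coupling.

Couplings with exact marginals are known for one query released at several
privacy levels~\cite{KHP,ARNP}. Here the $T$ mechanisms may be unrelated.
We restore their marginals by Laplace deconvolution, a classical
tool~\cite{SC} that has also been used to debias private
statistics~\cite{CDDFF}. We show that for exponential families with bounded
features the deconvolution can be carried out by selecting among a few
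samples. In the binary case this is the identity of George and
Mudholkar~\cite{GM}, by which the median of three logistic variables plus a
Laplace variable is again logistic. Lower bounds for pure privacy usually rest
on packing~\cite{HT}. For $T\gg n$ we need a different argument, because
approximate marginals are then much cheaper than exact ones.

\textit{Contributions:} All results concern pure privacy, Euclidean adjacency
on $\real^n$, and exponential mechanisms with affine scores, which we call
Gibbs estimators. First, we find the worst-case level of the best coupling in
unrestricted dimension up to an additive $\sqrt2\max_k\epsilon_k$
(Theorem~\ref{thm:free}). The coupling uses one shared noise vector and at
most three exact samples per release. Second, for a common level
$\epsilon\le1$, we find this worst case in every dimension $n$ up to absolute
constants (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It grows like
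$\epsilon\sqrt T$ until $T\approx n$, then like $\epsilon\sqrt{n\log(T/n)}$, and
it saturates at order $\epsilon n$. Third, for the KL-MHE with least-squares
cost and smooth invertible dynamics, we replace the sum of the products
$s_l\cdots s_k$ in~\cite[Theorem~8]{KM} by their Euclidean norm
(Theorem~\ref{thm:mhe}). For constant weights, and as long as the bound is
$O(T)$, one fixed system shows that no coupling improves on it by more than a
constant factor (Theorem~\ref{thm:mhelower}).

\textit{Paper organization:} Section~\ref{sec:prelim} collects definitions.
Section~\ref{sec:free} treats couplings in unrestricted dimension, and
Section~\ref{sec:dim} the dependence on the dimension. Section~\ref{sec:mhe}
contains the results for the KL-MHE, and Section~\ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\MI$ for mutual information.
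The gradient $\nabla$ and the Laplacian $\Delta$ act on the data
$y\in\real^n$. Logarithms are natural, and $c,C,c_0,c_1,\dots$ are positive
absolute constants. An \emph{estimator} is a Markov kernel $y\mapsto\mu[y]$ from
$\real^n$ to a standard Borel space. An adjacency radius $\delta>0$ is given.

\begin{definition}\longthmtitle{Privacy level}
The \emph{level} of $\mu$ is the least $\epsilon$ such that
$\mu[y](A)\le e^{\epsilon}\mu[y'](A)$ for all measurable $A$ and all
$\|y-y'\|\le\delta$.
\end{definition}

The level does not increase under randomized post-processing, or under mixing
over a random variable independent of $y$. The level of an independent pair of
releases is at most the sum of their levels. Subdividing a segment gives, for
all $y,y'$,
\begin{equation}\label{eq:group}
\mu[y](A)\le e^{\epsilon\lceil\|y-y'\|/\delta\rceil}\mu[y'](A).
\end{equation}

\begin{definition}\longthmtitle{Coupling}
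A \emph{coupling} of $\mu_1,\dots,\mu_T$ is an estimator $\sigma$ with output
$(x_1,\dots,x_T)$ such that $x_k$ has law $\mu_k[y]$ under $\sigma[y]$, for
all $k$ and $y$. The infimum of the levels of all couplings is denoted by
$\epsilon^*=\epsilon^*(\mu_1,\dots,\mu_T)$.
\end{definition}

We call a coupling \emph{online} if it has the following form. Shared
randomness, including vectors $Z_1,\dots,Z_T\in\real^n$, is drawn in advance
and independently of $y$. Then each $x_k$ is selected among finitely many
fresh samples of $\mu_k[y+Z_k]$, by a randomized rule that does not involve
$y$. In particular, $x_k$ requires only those measurements on which $\mu_k$
depends. Our upper bounds are attained by online couplings, and our lower
bounds hold for all couplings.

\begin{definition}\longthmtitle{Gibbs estimator}
A \emph{Gibbs estimator} has the form
\[
\mu[y](dx)=e^{\langle\phi(x),y\rangle-\psi(y)}\,\nu(dx),
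\]
where $\nu$ is a probability measure, the \emph{feature} $\phi$ is a bounded
measurable map into $\real^n$, and $\psi$ normalizes. Its \emph{width} is the
diameter of the support of $\phi_\#\nu$.
\end{definition}

After a change on a null set, $\phi$ takes its values in that support. Let
$\bar\phi(y)$ be the mean of $\phi$ under $\mu[y]$, and let $V(y)$ be the trace
of its covariance. If the width is $\lambda$, then
$V(y)=\frac12\Ex\|\phi(x)-\phi(x')\|^2\le\lambda^2/2$, where $x,x'$ are
independent samples. An independent product of Gibbs estimators is Gibbs, and
both the features and the functions $V$ add.

\begin{lemma}\longthmtitle{Level and width}\label{lem:width}
A Gibbs estimator of width $\lambda$ has level $\lambda\delta$.
\end{lemma}
\begin{proof}
The log-density has gradient $\phi(x)-\bar\phi(y)$, of norm at most $\lambda$,
which gives the upper bound. For $\lambda>0$, take $a,a'$ in the support with
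$a-a'=\lambda u$ and $\|u\|=1$. The point $a$ maximizes $\langle\cdot,u\rangle$
on the support, so $\langle\bar\phi(tu),u\rangle\to\langle a,u\rangle$ as
$t\to\infty$. The log-ratio of the densities at $tu$ and $(t+\delta)u$
therefore tends uniformly to $\delta\langle a-\phi(x),u\rangle$, whose essential
supremum is $\lambda\delta$.
\end{proof}

We next introduce the noise. For $j\ge0$ and $\theta>0$, let
$Z_{j,\theta}=\sqrt{2S}\,\xi$, where $\xi$ is standard Gaussian in $\real^n$ and
$S$ is an independent Gamma variable with shape $j$ and scale $\theta$ (with
$S=0$ if $j=0$). Its characteristic function is $(1+\theta\|\omega\|^2)^{-j}$,
so shapes add under independent sums. For $j=(n+1)/2$ this is the
characteristic function of the density proportional to
$e^{-\|z\|/\sqrt\theta}$. Hence
\begin{equation}\label{eq:knorm}
y+Z_{j,\theta}\ \text{ has level at most }\ \delta/\sqrt\theta
\qquad\text{if } j\ge(n+1)/2 .
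\end{equation}
If $F$ and each of its derivatives are bounded and $j$ is an integer, then
\begin{equation}\label{eq:resolvent}
\Ex\big[\big((1-\theta\Delta)^jF\big)(y+Z_{j,\theta})\big]=F(y).
\end{equation}
Indeed, $g(t)=\Ex F(y+\sqrt{2t}\,\xi)$ satisfies
$g'(t)=\Ex\Delta F(y+\sqrt{2t}\,\xi)$, and integration by parts gives
$\int_0^\infty\theta^{-1}e^{-t/\theta}(g-\theta g')\,dt=g(0)$. This is the case
$j=1$, and the others follow by iteration.

Finally, we record a property of systematic sampling.

\begin{lemma}\longthmtitle{Random index sets}\label{lem:subset}
Given $\gamma\in[0,1]$ and $a_1,\dots,a_T\ge0$, there is a random set
$I\subseteq\{1,\dots,T\}$ with $\Prob(k\in I)=\gamma$ for every $k$, which
always satisfies $\sum_{k\in I}a_k\le\gamma\sum_ka_k+\max_ka_k$.
\end{lemma}
\begin{proof}
Relabel so that $a_1\ge\dots\ge a_T\ge a_{T+1}=0$. With $U$ uniform on $[0,1)$,
put $k\in I$ when
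$\lfloor k\gamma+U\rfloor>\lfloor(k-1)\gamma+U\rfloor$. This event has probability
$\gamma$, and $|I\cap\{1,\dots,k\}|\le k\gamma+1$. Multiply the last inequality
by $a_k-a_{k+1}$ and sum over $k$.
\end{proof}

\section{Coupling of Gibbs estimators}\label{sec:free}

In this section, we construct a coupling by adding one noise vector to the
data and then cancelling its effect on each marginal. We then show that the
construction is optimal up to an additive term.

\subsection{Noise removal by selection}

\begin{lemma}\longthmtitle{Exact deconvolution}\label{lem:select}
Let $\mu$ be Gibbs of width at most $\lambda$, and let $j\ge1$ be an integer.
Suppose that $\theta\le(2j\lambda)^{-2}$, or that $j=1$ and
$\theta\le\lambda^{-2}$. Then
$\kappa[y](A)=(1-\theta\Delta)^j\mu[y](A)$ defines an estimator. It can be
sampled by selecting one of $2j+1$ independent samples of $\mu[y]$, by a
randomized rule that does not involve $y$. Moreover,
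$\Ex\,\kappa[y+Z_{j,\theta}]=\mu[y]$.
\end{lemma}
\begin{proof}
Let $x_0,x_1,\dots$ be independent samples of $\mu[y]$, and put
\[
u_r=\sum_{i=0}^{r-1}\big(\phi(x_i)-\phi(x_r)\big),\qquad \|u_r\|\le r\lambda .
\]
For a bounded function $H$ of $x_0,\dots,x_{r-1}$, differentiation of the
product density gives
\[
\nabla\,\Ex H=\Ex\Big[H\sum_{i<r}\big(\phi(x_i)-\bar\phi(y)\big)\Big]
=\Ex[Hu_r].
\]
By induction, the $r$-th derivative of $\mu[y](A)$ is
$\Ex[\mathbf 1_A(x_0)\,u_1\otimes\dots\otimes u_r]$. Each derivative is thus
bounded, and~\eqref{eq:resolvent} gives the last assertion. Taking traces, we
obtain $\kappa[y](A)=\Ex[\mathbf 1_A(x_0)\,q]$, where
\[
q=1+\sum_{i=1}^j\binom ji(-\theta)^i\prod_{r=1}^i\langle u_{2r-1},u_{2r}\rangle .
\]
We claim that $0\le q\le2$. Since
$\binom ji(2i)!\le j^i(2i)^i\le(2j^2)^i$, the first hypothesis gives
$|q-1|\le\sum_{i\ge1}2^{-i}=1$. Under the second hypothesis, the claim follows
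from
\begin{equation}\label{eq:three}
q=1-\theta\big(\|\phi(x_0)-\phi(x_2)\|^2-\|\phi(x_1)-\phi(x_2)\|^2\big).
\end{equation}
The rule is to return $x_0$ with probability $q/2$, and $x_1$ otherwise.
Exchanging $x_0$ and $x_1$ changes the sign of $u_1$ and fixes every other
$u_r$, so it turns $q$ into $2-q$. The output therefore lies in $A$ with
probability
\[
\Ex[\mathbf 1_A(x_0)\,q/2]+\Ex[\mathbf 1_A(x_1)(2-q)/2]
=\Ex[\mathbf 1_A(x_0)\,q]=\kappa[y](A).\qedhere
\]
\end{proof}

The rule~\eqref{eq:three} favors whichever of the first two samples has its
feature closer to that of the third.

\subsection{Privacy from shared noise}

The next lemma is the Euclidean counterpart of the smoothing argument
of~\cite{Zou}. It is useful because $V$ grows only linearly in the number of
independent samples, while the squared width can grow quadratically.

\begin{lemma}\longthmtitle{Input smoothing}\label{lem:smooth}
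If $\mu$ is Gibbs and $V(y)\le\bar V$ for all $y$, then the estimator
$y\mapsto\Ex\,\mu[y+Z_{1,\theta}]$ has level at most
$\delta\,(\theta^{-1}+\bar V)^{1/2}$.
\end{lemma}
\begin{proof}
Fix $A$ with $\nu(A)>0$. Write $Z=Z_{1,\theta}$, $F(y)=\mu[y](A)$,
$Q(y)=\Ex F(y+Z)$ and $H(y)=\int_A\|\phi-\bar\phi(y)\|^2\,d\mu[y]$.
Differentiation gives
\[
\nabla F=\int_A(\phi-\bar\phi(y))\,d\mu[y],\qquad \Delta F=H-VF .
\]
By~\eqref{eq:resolvent}, $\theta\,\Ex\Delta F(y+Z)=Q(y)-F(y)\le Q(y)$, and hence
$\Ex H(y+Z)\le(\theta^{-1}+\bar V)Q(y)$. The Cauchy--Schwarz inequality now
yields
\[
\|\nabla Q(y)\|^2\le Q(y)\,\Ex H(y+Z)\le(\theta^{-1}+\bar V)\,Q(y)^2 .
\]
Thus $\log Q$ is Lipschitz with constant $(\theta^{-1}+\bar V)^{1/2}$.
\end{proof}

\subsection{The optimal level in unrestricted dimension}

For lower bounds, we use the fact that a private release cannot move the mean
of a Gaussian prior very far.

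\begin{lemma}\longthmtitle{Posterior mean}\label{lem:post}
Let $\sigma$ have level at most $\epsilon'$. Let $\xi$ be standard Gaussian on
a subspace of $\real^n$, and let $x\sim\sigma[y^0+\tau\xi]$ for fixed $y^0$ and
$\tau>0$. Then, almost surely,
\[
\|\Ex[\xi\mid x]\|\le\frac{\tau\epsilon'}{\delta}+\frac{\delta}{2\tau}.
\]
\end{lemma}
\begin{proof}
Take $u$ in the subspace with $\|u\|=\delta/\tau$. For every measurable $A$,
\[
\Ex\big[e^{\langle u,\xi\rangle}\mathbf 1_A(x)\big]
=e^{\|u\|^2/2}\,\Ex\,\sigma[y^0+\tau\xi+\tau u](A)
\le e^{\|u\|^2/2+\epsilon'}\,\Prob(x\in A).
\]
By Jensen's inequality,
$\langle u,\Ex[\xi\mid x]\rangle\le\|u\|^2/2+\epsilon'$ almost surely. Take the
supremum over a countable dense set of such $u$.
\end{proof}

\begin{theorem}\longthmtitle{Optimal coupling}\label{thm:free}
Let $\epsilon_1,\dots,\epsilon_T>0$. In any dimension, Gibbs estimators
$\mu_1,\dots,\mu_T$ of levels at most $\epsilon_1,\dots,\epsilon_T$ have an
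online coupling of level at most
\[
\Big(\frac12\sum_{k=1}^T\epsilon_k^2\Big)^{1/2}+\sqrt2\,\max_k\epsilon_k .
\]
It uses one noise vector and at most three samples of each $\mu_k$. Conversely,
the supremum of $\epsilon^*$ over all dimensions and all such estimators is at
least $(\frac12\sum_k\epsilon_k^2)^{1/2}$.
\end{theorem}
\begin{proof}
Put $\lambda_k=\epsilon_k/\delta$, $\lambda=\max_k\lambda_k$ and
$L^2=\sum_k\lambda_k^2$. By Lemma~\ref{lem:width}, $\mu_k$ has width at most
$\lambda_k$.

\emph{Upper bound.} Let $\gamma=\lambda/L$ and $\theta=\gamma\lambda^{-2}$.
Draw $Z=Z_{1,\theta}$ and, independently, a set $I$ from Lemma~\ref{lem:subset}
with $a_k=\lambda_k^2$. For $k\notin I$, release one sample of $\mu_k[y+Z]$. For
$k\in I$, draw three samples of $\mu_k[y+Z]$ and apply Lemma~\ref{lem:select}
with $j=1$ and parameter $\lambda^{-2}$. Given $Z$, the law of $x_k$ is
\[
(1-\gamma)\mu_k+\gamma(1-\lambda^{-2}\Delta)\mu_k=(1-\theta\Delta)\mu_k
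\]
evaluated at $y+Z$. By~\eqref{eq:resolvent}, its unconditional law is $\mu_k[y]$.

Now condition on $I$. All the samples together form one Gibbs estimator
evaluated at $y+Z$, for which
\[
V\le\tfrac12L^2+\sum_{k\in I}\lambda_k^2\le\tfrac12L^2+\lambda L+\lambda^2 .
\]
Since $\theta^{-1}=\lambda L$, Lemma~\ref{lem:smooth} bounds their level by
\[
\delta\big(\tfrac12L^2+2\lambda L+\lambda^2\big)^{1/2}
\le\delta\big(L/\sqrt2+\sqrt2\,\lambda\big).
\]
Selecting among the samples and averaging over $I$ preserve this bound.

\emph{Lower bound.} Let $n=dT$, with orthonormal basis $(e_{k,i})$. Let $\mu_k$
have the uniform base measure on $\{1,\dots,d\}$ and the feature
$\phi_k(i)=\lambda_ke_{k,i}/\sqrt2$, so that its width is $\lambda_k$ for
$d\ge2$. Let $\sigma$ be a coupling of level $\epsilon'$, and let
$x\sim\sigma[\tau\xi]$ with $\xi$ standard Gaussian. The vector
$\Phi=\sum_k\phi_k(x_k)$ has norm $L/\sqrt2$. Write $p_k$ for the probability
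vector $\mu_k[\tau\xi]$. Gaussian integration by parts gives
\[
\Ex\langle\Phi,\xi\rangle=\sum_k\Ex\langle\bar\phi_k(\tau\xi),\xi\rangle
=\tau\sum_k\Ex V_k(\tau\xi)
=\tau\sum_k\frac{\lambda_k^2}{2}\big(1-\Ex\|p_k\|^2\big).
\]
The left side equals $\Ex\langle\Phi,\Ex[\xi\mid x]\rangle$, so
Lemma~\ref{lem:post} implies
\[
\epsilon'\ge\frac{\delta L}{\sqrt2}\Big(1-\max_k\Ex\|p_k\|^2\Big)
-\frac{\delta^2}{2\tau^2}.
\]
The entries of $p_k$ are $d$ independent, identically distributed lognormal
variables divided by their sum. For fixed $\tau$, the law of large numbers and
bounded convergence give $\Ex\|p_k\|^2\to0$ as $d\to\infty$. Letting
$d\to\infty$ and then $\tau\to\infty$ completes the proof.
\end{proof}

The restriction to affine scores cannot simply be dropped, as a packing
argument shows.

\begin{example}\longthmtitle{Nonlinear scores}
Let $\epsilon\le1$, and place points $y_a$, $a\in\{-1,1\}^T$, at mutual distance
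$\delta/\epsilon$ in $\real^{2^T}$. Extend $F_k(y_a)=a_k/2$ to an
$(\epsilon/\delta)$-Lipschitz function. The estimator
$\mu_k[y](x)\propto e^{xF_k(y)/2}$ on $\{-1,1\}$ has level at most $\epsilon$.
For uniform $a$ and a coupling of level $\epsilon'$, independence of the $a_k$
and~\eqref{eq:group} give
$cT\le\sum_k\MI(a_k;x_k)\le\MI(a;x)\le\epsilon'\lceil1/\epsilon\rceil$.
Hence $\epsilon^*\ge c\,\epsilon T/2$.
\end{example}

\section{Dependence on the dimension}\label{sec:dim}

We now fix the dimension of the data. The relevant rate is
\[
\mathcal R(n,T)=\min\Big\{\sqrt T,\ \sqrt{n\log(2+T/n)},\ n\Big\}.
\]

\subsection{Upper bound}

\begin{theorem}\longthmtitle{Coupling in dimension $n$}\label{thm:upper}
Any $T$ Gibbs estimators on $\real^n$ of level at most $\epsilon$ have an online
coupling of level at most $33\,\epsilon\,\mathcal R(n,T)$. Moreover, there is a
single release of level at most $(n+2)\epsilon$ of which every such estimator
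is a post-processing.
\end{theorem}
\begin{proof}
Let $\lambda=\epsilon/\delta$. For the second assertion, take
$j=\lceil(n+1)/2\rceil$ and $\theta=(2j\lambda)^{-2}$, release
$y+Z_{j,\theta}$, and use~\eqref{eq:knorm} and Lemma~\ref{lem:select}.

For the first, Theorem~\ref{thm:free} already gives the level $3\epsilon\sqrt T$.
Let
\[
j=\min\{n,\lceil\log(2+T/n)\rceil\},\qquad
\theta=(2j\lambda)^{-2},\qquad p=\frac{j}{e^3n}.
\]
Since $j\le3\log(2+T/n)$, it suffices to attain the level $19\epsilon\sqrt{nj}$.
Let $\kappa_k=(1-\theta\Delta)^j\mu_k$, and let $M$ be the number of
Bernoulli$(p)$ trials up to and including the $j$-th success. A geometric sum
with parameter $p$ of exponential variables of mean $p\theta$ is exponential of
mean $\theta$. Therefore $Z_{M,p\theta}$ has the law of $Z_{j,\theta}$, and
\begin{equation}\label{eq:split}
\mu_k[y]=\Ex\,\kappa_k[y+Z_{M,p\theta}].
\end{equation}
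Let $\gamma=\Prob(M<n)$. Then
$\gamma\le\binom{n-1}{j}p^j\le(enp/j)^j=e^{-2j}$. If $j=n$ then $\gamma=0$, and
otherwise $e^j\ge T/n$. In both cases $\gamma T\le ne^{-j}$. By
Lemma~\ref{lem:subset}, we can draw a set $I$ that contains each index with
probability $\gamma$ and satisfies $|I|\le1+ne^{-j}$. The indices are then served
in two groups, with independent randomness.

For the indices outside $I$, form $Y=y+Z_{n,p\theta}$ and draw $M'$ from the law
of $M$ given $M\ge n$. Sample $x_k$ from $\kappa_k[Y+Z_{M'-n,p\theta}]$. These
outputs are a post-processing of $Y$, so by~\eqref{eq:knorm} their level is at
most
\[
\delta/\sqrt{p\theta}=2e^{3/2}\epsilon\sqrt{nj}\le9\epsilon\sqrt{nj}.
\]

If $I$ is nonempty, draw $M''$ from the law of $M$ given $M<n$. For $k\in I$,
the product of $2j+1$ copies of $\mu_k$ is Gibbs of level at most $3j\epsilon$.
Couple these products by Theorem~\ref{thm:free} at the input
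$y+Z_{M'',p\theta}$, and apply the rule of Lemma~\ref{lem:select} to each of
them. Given that input, $x_k$ has law $\kappa_k[y+Z_{M'',p\theta}]$. The level
of this group is at most
\[
7j\epsilon\sqrt{|I|}\le7\epsilon\,(j^2+nj^2e^{-j})^{1/2}
\le7\epsilon\sqrt{2nj}\le10\epsilon\sqrt{nj}.
\]
The two levels add to at most $19\epsilon\sqrt{nj}$, and~\eqref{eq:split} shows
that every marginal is exact.
\end{proof}

\subsection{Lower bound}

We first note that any growth beyond order $\epsilon\sqrt n$ must come from
exactness. By Jensen's inequality,
$\mu[y+z](A)\le\int_Ae^{\langle\phi-\bar\phi(y),z\rangle}d\mu[y]$. For width at
most $\lambda$, $\zeta\in(0,1)$ and $\theta=\zeta/(n\lambda^2)$, this gives
\[
\Ex\,\mu[y+Z_{n,\theta}]\le(1-\zeta/n)^{-n}\mu[y]\le(1-\zeta)^{-1}\mu[y].
\]
Any number of marginals can thus be matched within total variation $\zeta$ at
level $\epsilon\sqrt{n/\zeta}$. Our lower bound accordingly uses an
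exponentially small feature of the marginals, namely their high-frequency
content as functions of $y$.

\begin{lemma}\longthmtitle{High frequencies of the logistic function}
\label{lem:fourier}
For a standard real Gaussian $\xi$ and $t\ge2\pi$, we have
$|\Ex[\tanh(\xi/2)e^{it\xi}]|\ge e^{-\pi t}$.
\end{lemma}
\begin{proof}
Move the integral of $(2\pi)^{-1/2}\tanh(z/2)e^{itz-z^2/2}$ from the real axis to
the line $\operatorname{Im}z=2\pi$. The only pole crossed is $z=i\pi$, where
$\tanh(z/2)$ has residue $2$. It contributes a term of modulus
$2\sqrt{2\pi}\,e^{\pi^2/2-\pi t}\ge2e^{-\pi t}$. On the new line
$|\tanh(z/2)|\le1$, so the remaining integral has modulus at most
$e^{2\pi^2-2\pi t}\le e^{-\pi t}$.
\end{proof}

\begin{theorem}\longthmtitle{Lower bound in dimension $n$}\label{thm:lower}
For all $n,T\ge1$ and $0<\epsilon\le1$, there are $T$ binary Gibbs estimators on
$\real^n$ of level $\epsilon$ with $\epsilon^*\ge c\,\epsilon\,\mathcal R(n,T)$.
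\end{theorem}
\begin{proof}
Rescale $y$ so that $\delta=\epsilon$. For nonzero vectors $v_k$, consider
\[
\mu_k[y](x)\propto\exp\Big(\frac{x\langle v_k,y\rangle}{2\|v_k\|}\Big),
\qquad x\in\{-1,1\}.
\]
This estimator has width $1$, level $\epsilon$, and mean
$\tanh(\langle v_k,y\rangle/(2\|v_k\|))$. Put
$t=\frac1{32}\min\{n,\log(T/n)\}$, and let $t_0\ge4\pi$ be a sufficiently large
absolute constant.

Suppose first that $t<t_0$. Then $\mathcal R(n,T)\le C\sqrt d$ with
$d=\min\{n,T\}$. Choose $v_1,\dots,v_d$ orthonormal. Let $\sigma$ be a coupling of
level $\epsilon'$, and let $x\sim\sigma[\xi]$ with $\xi$ standard Gaussian. For
$k\le d$, the expectation $\Ex[x_k\langle v_k,\xi\rangle]$ is an absolute constant
$c_0>0$. Lemma~\ref{lem:post} gives
\[
c_0d=\Ex\Big\langle\sum_{k\le d}x_kv_k,\ \Ex[\xi\mid x]\Big\rangle
\le\sqrt d\,\Big(\frac{\epsilon'}{\epsilon}+\frac12\Big).
\]
Since also $\epsilon'\ge\epsilon$, we get
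$\epsilon'\ge\frac23c_0\epsilon\sqrt d$, as required.

From now on, $t\ge t_0$. We then have
\[
n\ge32t,\qquad n/T\le e^{-32t},\qquad \mathcal R(n,T)\le8\sqrt{nt}.
\]

\emph{Step 1: choice of directions.} Draw $v_1,\dots,v_T$ independently from the
centered Gaussian law with covariance $n^{-1}\mathrm{Id}$, and set
\[
\Psi(u)=\frac1T\sum_{k=1}^T\cos(t\langle v_k,u\rangle),\qquad
\bar\Psi(u)=\Ex\Psi(u)=e^{-t^2\|u\|^2/(2n)} .
\]
For each $u$, Hoeffding's lemma gives
$\Ex\exp(\sqrt{nT}(\Psi-\bar\Psi)(u))\le e^{n/2}$. Let $P$ be the standard
Gaussian measure on $\real^n$. By Markov's inequality, with probability at
least $1/2$,
\begin{equation}\label{eq:mgf}
\iint\exp\big(\sqrt{nT}\,(\Psi-\bar\Psi)(y-y')\big)\,dP(y)\,dP(y')\le2e^{n/2}.
\end{equation}
Call $k$ good if $1/2\le\|v_k\|\le2$. By Chebyshev's inequality, an index fails
to be good with probability at most $32/(9n)\le1/9$. At least half of the
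indices are therefore good with probability at least $7/9$. Fix directions for
which this property and~\eqref{eq:mgf} both hold.

Suppose that some coupling $\sigma$ has level at most $\Lambda\epsilon$, where
$\Lambda=\sqrt{nt}/70$. We derive a contradiction, which proves the theorem.
By~\eqref{eq:group} and $\epsilon\le1$,
\begin{equation}\label{eq:coarse}
\sigma[y](x)\le e^{\Lambda(\|y-y'\|+1)}\sigma[y'](x)
\qquad\text{for all }x,y,y'.
\end{equation}
Let $Y\sim P$ and $x\sim\sigma[Y]$. Given $x$, let $Y'$ be an independent sample
from the conditional law of $Y$. We estimate $\Ex\Psi(Y-Y')$ from both sides.

\emph{Step 2: exact marginals force a correlation.} For every $k$,
\[
\Ex\cos(t\langle v_k,Y-Y'\rangle)
=\Ex\big|\Ex[e^{it\langle v_k,Y\rangle}\mid x]\big|^2
\ge\big|\Ex[x_ke^{it\langle v_k,Y\rangle}]\big|^2 .
\]
For good $k$, Lemma~\ref{lem:fourier} at the frequency $t\|v_k\|$ bounds the
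right side below by $e^{-4\pi t}$. Hence
\begin{equation}\label{eq:below}
\Ex\Psi(Y-Y')\ge\tfrac12e^{-4\pi t}.
\end{equation}

\emph{Step 3: replacing $\Psi$ by $\bar\Psi$.} By data processing
and~\eqref{eq:coarse},
\[
\MI(Y;Y')\le\MI(Y;x)\le\Ex\,D_{\mathrm{KL}}(\sigma[Y]\,\|\,\sigma[0])
\le\Lambda(\sqrt n+1)\le n\sqrt t .
\]
Both $Y$ and $Y'$ have law $P$. The variational inequality for relative entropy
and~\eqref{eq:mgf} therefore give
\begin{equation}\label{eq:fluct}
\Ex(\Psi-\bar\Psi)(Y-Y')\le\frac{n\sqrt t+n/2+\log2}{\sqrt{nT}}
\le2\sqrt t\,e^{-16t}.
\end{equation}

\emph{Step 4: privacy spreads the posterior.} Let $r=\sqrt{32n/t}\ge1$. The
posterior density is $\rho_x(y)\propto\sigma[y](x)e^{-\|y\|^2/2}$. For
$\|y\|\le2\sqrt n$ and $\|u\|\le r$, inequality~\eqref{eq:coarse} gives
\[
\log\frac{\rho_x(y+u)}{\rho_x(y+3u)}
\le\Lambda(2r+1)+4\sqrt n\,r+4r^2\le\frac n2 .
\]
Here $\Lambda(2r+1)\le3\Lambda r\le n/4$, and the other two terms total at most
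$n/4$ when $t_0$ is large. Integrating over $u$, we find that the ball of radius
$r$ about $y$ has posterior mass at most $e^{n/2}3^{-n}\le e^{-n/2}$. Also
$\Prob(\|Y\|>2\sqrt n)\le e^{-n/2}$ by Gaussian concentration. Thus
$\Prob(\|Y-Y'\|\le r)\le2e^{-n/2}$, and
\begin{equation}\label{eq:mean}
\Ex\bar\Psi(Y-Y')\le e^{-t^2r^2/(2n)}+2e^{-n/2}\le3e^{-16t}.
\end{equation}

Together, \eqref{eq:below}, \eqref{eq:fluct} and~\eqref{eq:mean} give
$\frac12e^{-4\pi t}\le(3+2\sqrt t)e^{-16t}$. Since $4\pi<16$, this is false for
all $t\ge t_0$ when $t_0$ is large.
\end{proof}

\section{Differential privacy of the KL-MHE}\label{sec:mhe}

We now return to state estimation for the nominal system $x_{k+1}=f_0(x_k)$,
$y_k=h(x_k)$ on $\Xsp\subset\real^{d_X}$. The data is
$y=(y_0,\dots,y_{T+N})$, where $N$ is the length of the moving horizon. Given a
step size $\eta>0$ and weights $s_k\in(0,1]$, the regularized KL-MHE
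of~\cite[Section~7.2]{KM} generates measures $\mu_k[y]$ with densities
\begin{equation}\label{eq:mhe}
\rho_k(z)\propto\big(f_{0\#}\rho_{k-1}(z)\big)^{s_k}\,e^{-\eta s_kG^N_k(z)},
\qquad k=1,\dots,T.
\end{equation}
We work with the quadratic cost, which is the one used in the simulations
of~\cite{KM}.

\begin{assumption}\longthmtitle{Least-squares setting}\label{ass:ls}
The map $f_0:\Xsp\to\Xsp$ is the restriction of a $C^1$ diffeomorphism between
open sets, and $h$ is continuous. The density $\rho_0$ is bounded, has compact
support $\mathcal K_0\subseteq\Xsp$, and does not depend on $y$. Each measurement
ranges over $\real^{d_Y}$, and
$G^N_k(z)=\sum_{i=1}^N\|y_{k+i}-h(f_0^i(z))\|^2$.
\end{assumption}

Let $D=\max_{0\le t\le T+N}\diam h(f_0^t(\mathcal K_0))$. Put
$w_{lk}=\prod_{i=l}^ks_i$ for $1\le l\le k\le T$, and $w_{lk}=0$ otherwise.

\subsection{A coupled KL-MHE}

\begin{theorem}\longthmtitle{Privacy of the coupled KL-MHE}\label{thm:mhe}
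Under Assumption~\ref{ass:ls}, the estimators~\eqref{eq:mhe} have an online
coupling of level at most
\[
3\sqrt2\;\eta\,\delta DN\Big(\sum_{k=1}^T\sum_{l=1}^kw_{lk}^2\Big)^{1/2}.
\]
It runs~\eqref{eq:mhe} once, on perturbed measurements, and draws at most three
samples per instant. The $k$-th release uses only $y_0,\dots,y_{k+N}$.
\end{theorem}
\begin{proof}
Expand the squares in $G^N_k$. Terms that depend only on $y$ are absorbed by the
normalization. By induction on $k$,
$\mu_k[y](dz)\propto e^{\langle\phi_k(z),y\rangle}\mu_k[0](dz)$, where the block of
$\phi_k$ that multiplies $y_t$ is
\begin{equation}\label{eq:feature}
\phi_k(f_0^k(x))_t=2\eta\Big(\sum_{l=t-N}^{t-1}w_{lk}\Big)h(f_0^t(x)),
\qquad x\in\mathcal K_0 .
\end{equation}
By the Cauchy--Schwarz inequality,
$\sum_t(\sum_{l=t-N}^{t-1}w_{lk})^2\le N^2\sum_lw_{lk}^2$. Thus $\mu_k$ is Gibbs of
level at most $2\eta\delta DN(\sum_lw_{lk}^2)^{1/2}$, and it does not depend on
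$y_t$ for $t>k+N$. Apply Theorem~\ref{thm:free}, bounding $\max_k\epsilon_k$ by
$(\sum_k\epsilon_k^2)^{1/2}$.
\end{proof}

For a constant weight $s_k=s$, define the \emph{memory}
$m=\sum_{i=0}^{T-1}s^i$. The sum $\sum_{k,l}w_{lk}$ in~\cite[Theorem~8]{KM} is then
at least $sTm/2$, whereas $(\sum_{k,l}w_{lk}^2)^{1/2}\le s\sqrt{Tm}$. For $s=1$,
a factor of order $T^2$ is replaced by one of order $T$.

\subsection{Optimality of the coupling}

We show that the order $\sqrt{Tm}$ is unavoidable already for an oscillator
with an unknown frequency.

\begin{example}\longthmtitle{Oscillator}\label{ex:osc}
Identify $\real^4$ with $\cplx^2$, and let
\[
\Xsp=\{(a,b):|a|\le1\le|b|\le2\},\qquad
f_0(a,b)=(a,\,e^{i\pi\re a}\,b),\qquad h(a,b)=(a,b).
\]
Take $N=1$, the quadratic cost, and $\rho_0$ uniform on $\Xsp$.
\end{example}

This system is smooth, volume preserving and fully observed, and it satisfies
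Assumption~\ref{ass:ls}. The gradient of its cost with respect to the state is
Lipschitz in the measurements. That is the only part of the cost assumption
of~\cite{KM} used in the proof of their Theorem~8, and we do not impose the
drift condition that they use for stability.

\begin{theorem}\longthmtitle{Sharp privacy level of the KL-MHE}
\label{thm:mhelower}
Consider Example~\ref{ex:osc} with any $T\ge1$, any $\eta,\delta>0$ and a
constant weight $s\in(0,1]$. With $B=\eta\delta s\sqrt{Tm}$,
\[
c\min\{B,T\}\le\epsilon^*(\mu_1,\dots,\mu_T)\le CB .
\]
The level of the independent coupling lies between $cB\sqrt m$ and $CB\sqrt m$.
\end{theorem}
\begin{proof}
The upper bound on $\epsilon^*$ is Theorem~\ref{thm:mhe} with $D=\sqrt{20}$.

The independent coupling is Gibbs with feature $\sum_k\phi_k(z_k)$.
By~\eqref{eq:feature}, its width is at most
$2\eta D(\sum_l(\sum_kw_{lk})^2)^{1/2}$. Comparing the constant sequences at the
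fixed points $(0,2)$ and $(0,-2)$ gives the same expression as a lower bound,
with $4$ in place of $D$. Now $\sum_kw_{lk}\le sm$ for every $l$, and
$\sum_kw_{lk}\ge sm/2$ for at least $T/2$ values of $l$. Lemma~\ref{lem:width}
proves the last assertion.

It remains to bound the level $\epsilon'$ of an arbitrary coupling $\sigma$. Write
$y_{l+1}=(\alpha_l,\beta_l)$ for $1\le l\le T$. If $z_k\sim\mu_k[y]$, then
$(a,b)=f_0(z_k)$ has a density on $\Xsp$ proportional to
\begin{equation}\label{eq:density}
\exp\Big(-\eta\sum_lw_{lk}\,(|a|^2+|b|^2)+\re(\bar aA_k)
+\re\big(\bar b\,F_k(\pi\re a)\big)\Big),
\end{equation}
where
\[
A_k=2\eta\sum_lw_{lk}\alpha_l,\qquad
F_k(\omega)=2\eta\sum_lw_{lk}e^{i(k-l)\omega}\beta_l .
\]
We use $\alpha$ to steer the estimates to different frequencies, so that they
reveal different linear functionals of $\beta$.

\emph{Step 1: choice of frequencies.} Let
$\ell_k=2\eta(\sum_lw_{lk}^2)^{1/2}$ and $K=\{k:T/2\le k\le T\}$. Since the terms
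$s^{2i}$ are nonincreasing, $\ell_k^2\ge\ell_T^2/2$ for $k\in K$. Also
$\sum_{i<T}s^{2i}=m(1+s^T)/(1+s)\ge m/2$, so $\ell_T\ge\eta s\sqrt{2m}$. For
frequencies $\omega_k\in[-\pi,\pi]$, define unit vectors $v_k\in\cplx^T$ by
\[
v_k(l)=2\eta\,w_{lk}\,e^{-i(k-l)\omega_k}/\ell_k .
\]
Then $F_k(\omega_k)=\ell_kv_k^*\beta$, and $\sum_{k\in K}|v_k(l)|^2\le2$ for every
$l$. If the frequencies are independent and uniform, then
$\Ex|v_k^*v_{k'}|^2=\sum_l|v_k(l)|^2|v_{k'}(l)|^2$ for $k\ne k'$. We can therefore
fix them so that the matrix $\Theta=\sum_{k\in K}v_kv_k^*$ satisfies
\begin{equation}\label{eq:gram}
\tr\Theta^2=\sum_{k,k'\in K}|v_k^*v_{k'}|^2\le T+4T=5T .
\end{equation}

\emph{Step 2: each estimate reveals a phase.} Choose $a_k$ with $|a_k|=1$ and
$\pi\re a_k=\omega_k$. The map $\alpha\mapsto(A_k)_k$ is triangular and
invertible, so for any $R>0$ we can choose $\alpha$ with $A_k=Ra_k$ for all $k$.
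Let $\beta=\xi/\ell_T$, with $\xi$ standard Gaussian in $\cplx^T=\real^{2T}$. Then
$\zeta_k=v_k^*\xi$ is standard Gaussian in $\real^2$. Let $u_k=b/|b|$, where
$(a,b)=f_0(z_k)$.

Fix $\xi$ and let $R\to\infty$. On the unit disc, $\re(\bar aa_k)$ is maximized
only at $a=a_k$, and the other factors of~\eqref{eq:density} are positive and
continuous. Hence $a\to a_k$ in probability, and the law of $b$ converges to a
rotation-invariant measure on the annulus, tilted by
$\exp((\ell_k/\ell_T)\re(\bar b\zeta_k))$. The function
\[
g(r)=\int_0^{2\pi}\cos\vartheta\;e^{r\cos\vartheta}d\vartheta\Big/
\int_0^{2\pi}e^{r\cos\vartheta}d\vartheta
\]
is strictly increasing, with $g(0)=0$. Conditioning on $|b|\ge1$, we see that for
$k\in K$ the limiting mean of $\re(\bar u_k\zeta_k)$ is at least
$|\zeta_k|\,g(|\zeta_k|/\sqrt2)$. By dominated convergence, we can fix $R$ so
large that
\begin{equation}\label{eq:corr}
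\Ex\re(\bar u_k\zeta_k)\ge c_1
:=\tfrac12\Ex\big[|\zeta_k|\,g(|\zeta_k|/\sqrt2)\big]\qquad(k\in K).
\end{equation}

\emph{Step 3: the joint release.} Let $\hat\xi=\Ex[\xi\mid z_1,\dots,z_T]$ under
$\sigma$, and let $\Gamma=\Ex[\hat\xi\hat\xi^*]$. Then
$0\preceq\Gamma\preceq\Ex[\xi\xi^*]=2\,\mathrm{Id}$. Since $u_k$ is a function of
$z_k$ of modulus one, \eqref{eq:corr} gives $v_k^*\Gamma v_k\ge c_1^2$ for
$k\in K$. Using~\eqref{eq:gram},
\[
\tfrac12c_1^2T\le\tr(\Gamma\Theta)\le(\tr\Gamma^2)^{1/2}(\tr\Theta^2)^{1/2}
\le(10\,T\tr\Gamma)^{1/2}.
\]
Thus $\Ex\|\hat\xi\|^2=\tr\Gamma\ge c_2^2T$, with $c_2=c_1^2/\sqrt{40}$. The
coupling also has level at most $\epsilon'$ at every radius $\delta'\le\delta$,
so Lemma~\ref{lem:post} with $\tau=1/\ell_T$ gives
\[
c_2\sqrt T\le\frac{\epsilon'}{\ell_T\delta'}+\frac{\ell_T\delta'}2 .
\]
Choose $\delta'$ with $\ell_T\delta'=\min\{\ell_T\delta,\,c_2\sqrt T\}$. Then
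\[
\epsilon'\ge\tfrac12c_2\sqrt T\,\min\{\ell_T\delta,\,c_2\sqrt T\}
\ge c\min\{B,T\}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:mhelower} separates two sources of slack
in~\cite[Theorem~8]{KM}. A sharper analysis of independent releases lowers the
order from $Tm$ to $m\sqrt T$ and no further. The remaining factor $\sqrt m$ is
gained only by making the releases dependent. The lower bound concerns
couplings of the marginals~\eqref{eq:mhe}, and not all private estimators. It
uses measurement sequences far from the outputs of the system, which the
definition of privacy covers when the measurements range over $\real^{d_Y}$.

\section{Conclusions}\label{sec:concl}

For Gibbs estimators under Euclidean adjacency, we determined the worst-case
cost in pure privacy of a joint release with exact marginals. The answer is
sharp up to an additive term in unrestricted dimension, and up to constants in
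each fixed dimension for a common level at most one. For the least-squares
KL-MHE, this gives an online coupling that replaces the sum of the accumulated
weights by their Euclidean norm. An oscillator shows that this is optimal in
order for constant weights and privacy levels up to order $T$. We have not
determined the optimal level for every time-varying sequence of weights, or
when the measurements are confined to a fixed compact set.

\end{document}
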